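\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Optimal control of goodwill dynamics beyond concavity]{Optimal double control of goodwill dynamics beyond concavity: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite-horizon advertising problem of Bogusz and G\'orajski. Goodwill $G$ obeys a Lotka--Sharpe--McKendrick equation with advertising response $u^\rho$, the revenue is $KG^\gamma$ and the cost is quadratic. Their existence and uniqueness theorem covers the concave range $\rho,\gamma\le1$ under a stability condition. We drop that condition and treat all $0<\rho<2$ and $\gamma>0$, for non-negative, non-zero initial goodwill in $L^{\max(1,\gamma)}$. Without a cap on advertising we find a necessary and sufficient condition for an optimal solution to exist, and the solution is then unique. With a cap an optimal solution always exists, and it is unique if $\rho\gamma\le2$. This threshold is sharp: if $\rho\gamma>2$, the horizon exceeds the maximal usage time and the initial goodwill is small, then uniqueness fails for some $K$, though for at most countably many. Finally, for $\rho\le1$, $\rho\gamma<2$, continuous data, positive initial goodwill and a non-zero recommendation rate, we prove the convergence of their method of lines, which they left open.
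\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the control, in the interior and on the boundary, of the goodwill equation
\begin{align}\label{state}\left\{\begin{array}{ll}
\partial_tG(t,a)+\partial_aG(t,a)+\delta(a)G(t,a)=u^\rho(t,a), & (t,a)\in Q=(0,T)\times(0,1),\smallskip\\
G(t,0)=\int_0^1\big(R(a)G(t,a)+u^\rho(t,a)\big)\,da+u_0^\rho(t), & t\in(0,T),\smallskip\\
G(0,a)=G_0(a), & a\in(0,1).\end{array}\right.
\end{align}
The variable $a$ measures how long a consumer has used the product, $\delta$ is the depreciation rate and $R$ is the recommendation rate. The firm advertises to its customers with intensity $u$ and to newcomers with intensity $u_0$. Both are limited by a cap $I\in(0,\infty]$, and the firm maximises
\begin{align}\label{J}
J(G,u_0,u)=\int_0^1\!\!\int_0^Te^{-rt}\Big(KG^\gamma(t,a)-\frac\beta2\big(u^2(t,a)+u_0^2(t)\big)-c_f\Big)\,dt\,da .
\end{align}

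The model is due to Bogusz and G\'orajski \cite{BG}. Their main result, \cite[Theorem 5.2]{BG}, states that there is exactly one optimal solution when $\rho,\gamma\in(0,1]$, $G_0\in L^2(0,1)$ is positive a.e., and
\begin{align}\label{stab}
\int_0^1R(a)e^{-\int_0^a\delta(s)ds}\,da<1 .
\end{align}
The proof rests on the concavity of $J$. The hypotheses exclude increasing returns to goodwill, products that spread by recommendation alone, and the launch of a product with no goodwill.

We show that the problem is governed by the product $\rho\gamma$, and that \eqref{stab} plays no role. Let $0<\rho<2$, $\gamma>0$ and $0\le G_0\in L^{\max(1,\gamma)}(0,1)$, with $G_0\ne0$ if $\rho\gamma=2$. Theorem \ref{main} says the following.
\begin{itemize}
\item For $I=\infty$ an optimal solution exists exactly when two conditions hold. The first is that $\rho\gamma<2$, or that $\rho\gamma=2$ and $K$ is strictly below a critical value. The second, needed only for $\gamma>1$, is that $(1-a)G_0(a)^{\gamma-1}$ is essentially bounded. The solution is then unique.
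\item For $I<\infty$ an optimal solution always exists, and it is unique when $\rho\gamma\le2$.
\item For $I<\infty$ and $\rho\gamma>2$ it is unique except for at most countably many $K$. An exceptional $K$ does occur whenever $T>1$ and $G_0$ is small.
\end{itemize}
For $\rho\gamma\le2$ the maximum principle is also sufficient among positive controls (Proposition \ref{p:opt}).

The authors of \cite{BG} compute optimal strategies by a method of lines and state its convergence as an open problem \cite[Section 6]{BG}. Theorem \ref{t:mol} proves convergence for $\rho\le1$ and $\rho\gamma<2$, when the data are continuous, $G_0>0$ and $R\not\equiv0$.

Section \ref{s:lit} discusses earlier work and the origin of our tools. Section \ref{s:model} fixes the assumptions, and Section \ref{s:eq} studies the goodwill equation. The main theorem is stated and proved in Section \ref{s:opt}. Section \ref{s:num} treats the numerical scheme.

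\section{Literature review}\label{s:lit}
Goodwill was modelled as a depreciating stock by Nerlove and Arrow \cite{NA}. Versions with a continuum of products or of consumer ages appear in \cite{BaG,FG}. The work closest to ours is \cite{BG}, which has a later journal version \cite{GM17}; our comparisons and theorem numbers refer to the preprint. G\'orajski and Machowska \cite{GM19} subsequently added loyalty programs to the model. For a market without segments, Crettez, Hayek and Zaccour \cite{CHZ} proved existence and uniqueness in a pricing and advertising problem with a non-concave Hamiltonian.

For general age-structured and heterogeneous systems, a maximum principle is given in \cite{FTV}, existence is studied in \cite{V08}, and discretisation in \cite{V15}. As noted in \cite{BG}, the existence theorem of \cite{V08} does not apply directly to \eqref{state}, because $u^\rho$ need not be Lipschitz. The recent existence theorem of \cite{YWL} for transport--renewal systems uses a compact class of Lipschitz controls. We know of no earlier existence or uniqueness theorem for \eqref{state}--\eqref{J} with $\gamma>1$.

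Several of our tools are borrowed. Existence and monotonicity of maximisers of supermodular functions go back to Topkis \cite{To} and to Milgrom and Roberts \cite{MR}. The uniqueness proof uses a Picone-type inequality, a form of the hidden convexity known from nonlinear eigenvalue problems; see Brasco and Franzina \cite{BF}. Its analogue for matrices is the global optimality of positive critical points in Boyd's power method \cite{Bo,GHT}, where the same ordering of exponents appears. Comparing a supremum with its value along vanishing sequences is an idea from concentration-compactness \cite{Li}. The metric in Section \ref{s:num} is Thompson's \cite{Th}; see \cite{GHT} for contraction arguments of this kind for matrices.

The difficulty specific to \eqref{state} is that advertising can concentrate on a thin set of characteristics, so the control-to-state map is not compact. This is what has to be handled in the boundedness criterion, at the critical value of $K$, and in the proof of non-uniqueness.

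\section{The optimal goodwill model}\label{s:model}
Our standing assumptions are
\begin{align}\label{H}
0<\rho<2,\qquad \gamma,K,\beta,r,T\in(0,\infty),\qquad 0\le R,\delta\in L^\infty(0,1),\qquad 0\le G_0\in L^{\max(1,\gamma)}(0,1).
\end{align}
The fixed cost $c_f$ is a constant. As in \cite{BG}, a pair $(u_0,u)\in L^\infty(0,T)\times L^\infty(Q)$ is \emph{admissible} if $0\le u_0,u\le I$ a.e. In particular, admissible controls are bounded even when $I=\infty$.

\begin{definition}
An optimal solution is a triple $(G,u_0,u)$ that maximises \eqref{J} among all triples in which $(u_0,u)$ is admissible and $G$ solves \eqref{state} in the sense of Definition \ref{d:sol} below.
\end{definition}

Let $X$ be the disjoint union of $(0,T)$ and $Q$. We regard $v=(u_0^\rho,u^\rho)$ as one function on $X$, with restrictions $v_0(t)$ and $v(t,a)$. On $X$ and $Q$ we use the measure $\mu$ with Lebesgue density $e^{-rt}$, and $\|\cdot\|_s$ is the norm of $L^s(\mu)$. Put
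\[
p=\frac2\rho>1,\qquad q=\frac1{p-1},\qquad M=I^\rho,\qquad \kappa=\frac{K\gamma\rho}{\beta}.
\]
If $G_v$ is the state produced by $v$, then $J$ differs by a constant from $\frac\beta\rho\Phi(v)$, where
\begin{align}\label{Phi}
\Phi(v)=\frac\kappa\gamma\int_QG_v^\gamma\,d\mu-\frac1p\|v\|_p^p .
\end{align}
The threshold $\rho\gamma=2$ now reads $\gamma=p$. Relations between functions or sets are understood up to null sets. The letters $k$ and $C$ denote positive constants that may change from line to line.

\section{The solution of the goodwill equation}\label{s:eq}
\subsection{Representation along the characteristic lines}
For $c\in(-1,T)$ we call the segment $\{t-a=c\}$ of $Q$ the \emph{cohort} $c$. Its ages run from $a_c=\max(-c,0)$ to $b_c=\min(1,T-c)$, and its length is $\ell(c)=b_c-a_c$. Write
\[
[f](c)=\int_{a_c}^{b_c}f(c+a,a)\,da,\qquad \bar f(t)=\int_0^1f(t,a)\,da,\qquad D(a)=e^{-\int_0^a\delta(s)ds}.
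\]
Functions of one variable are extended by zero. In a formula for a function on $Q$, the letter $c$ stands for $t-a$.

\begin{definition}\label{d:sol}
Let $v\in L^1(X)$. A function $G\in L^1(Q)$ solves \eqref{state} if, with $B=\overline{RG}$,
\begin{align}\label{char}
G(t,a)=\frac{D(a)}{D(a_c)}\big(G_0(-c)+v_0(c)+\bar v(c)+B(c)\big)+\int_{a_c}^a\frac{D(a)}{D(s)}\,v(c+s,s)\,ds .
\end{align}
\end{definition}
The generalised mild solution used in \cite{BG} satisfies \eqref{state} along the characteristic lines \cite[Theorem 4.9]{BG}. So under the assumptions of that paper the two notions agree.

\begin{prop}\label{p:state}
For each $v\in L^1(X)$ there is exactly one solution. It has the form $G_v=g+Lv$, where $g\ge0$ is the solution for $v=0$, and $L$ is a positive linear operator that does not depend on $G_0$. For $v\ge0$ we have $0\le B\le C(\|G_0\|_{L^1}+\|v\|_1)$ and
\begin{align}\label{Lest}
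kG_0(-c)\le g\le G_0(-c)+C\|G_0\|_{L^1},\qquad kL^\circ v\le Lv\le L^\circ v+C\|v\|_1,
\end{align}
where $L^\circ v(t,a)=v_0(c)+\bar v(c)+\int_{a_c}^av(c+s,s)\,ds$. The operator $L\colon L^s(X)\to L^s(Q)$ is bounded for $1\le s\le\infty$.
\end{prop}
\begin{proof}
Let $\tilde G$ be the right side of \eqref{char} with $B$ omitted. Then \eqref{char} is equivalent to $G=\tilde G+D(a)B(c)$ together with
\[
B(t)=\overline{R\tilde G}(t)+\int_0^{\min(t,1)}R(a)D(a)B(t-a)\,da .
\]
The first term on the right is bounded by $C(\|G_0\|_{L^1}+\|v\|_1)$, as one sees by integrating in $c$ instead of $a$. The $n$th power of the Volterra operator is positive and has norm at most $(T\|R\|_\infty)^n/n!$ on $L^1(0,T)$ and on $L^\infty(0,T)$. The Neumann series therefore gives existence, uniqueness, positivity and the bound on $B$. Since $D(1)\le D(a)/D(s)\le1$ for $s\le a$, we obtain \eqref{Lest}. The last claim follows from \eqref{Lest} and Jensen's inequality.
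\end{proof}

From now on $\|L\|$ denotes the norm of $L\colon L^p(X)\to L^p(Q)$.

\subsection{The adjoint operator and the spreading of positivity}
Let $L^*$ be the adjoint of $L$ with respect to $\mu$. By monotone limits, $L$ and $L^*$ extend to all measurable functions with values in $[0,\infty]$. The identity $\int fLv\,d\mu=\int vL^*f\,d\mu$ persists, with $0\cdot\infty=0$. By \eqref{Lest} and Fubini's theorem, for $f\ge0$,
\begin{align}\label{Lstar}
kL^\top f\le L^*f\le C(L^\top f+\|f\|_1),
\end{align}
where
\[
(L^\top f)_0(t)=[f](t),\qquad L^\top f(t,a)=[f](t)+\int_a^{b_c}f(c+s,s)\,ds .
\]
Thus $L$ and $L^*$ map positive functions to positive functions, and non-zero non-negative functions to non-zero ones. Also, $\{z>0\}\subset\{z'>0\}$ implies $\{Lz>0\}\subset\{Lz'>0\}$ for $z,z'\ge0$, since $\min(z,nz')\uparrow z$. The same holds for $L^*$.

\begin{remark}
For $f\in L^1(Q)$ let $\zeta$ solve, along the characteristic lines,
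\begin{align}\label{adj}
-\partial_t\zeta-\partial_a\zeta+\delta\zeta=e^{-rt}f+R(a)\zeta(t,0),\qquad \zeta(T,\cdot)=0,\quad\zeta(\cdot,1)=0 .
\end{align}
This reduces to a backward Volterra equation for $\zeta(\cdot,0)$, which is solved as above. Integrating the derivative of $\zeta\,Lv$ along the cohorts, for bounded $v$, gives
\begin{align}\label{adjL}
(L^*f)_0(t)=e^{rt}\zeta(t,0),\qquad L^*f(t,a)=e^{rt}\big(\zeta(t,a)+\zeta(t,0)\big).
\end{align}
For $f=G^{\gamma-1}$, the function $-K\gamma\zeta$ is the adjoint variable of \cite{BG}.
\end{remark}

\begin{lemma}\label{l:spread}
If $z\ge0$ and $z\ne0$, then $(L^*L)^nz>0$ on $X$ for some $n$.
\end{lemma}
\begin{proof}
Let $E(z)=\{c:[Lz](c)>0\}$, a set of positive measure, and let $z'=L^*Lz$. By \eqref{char}, $Lz/D$ is non-decreasing along each cohort. So $Lz>0$ on a final segment of each cohort in $E(z)$. By \eqref{Lstar}, $z'$ is positive on the whole of these cohorts, and at all points of $X$ whose time $t$ lies in $E(z)$. By \eqref{Lest}, $E(z')$ then contains
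\[
E(z),\qquad\{c\in(0,T):|E(z)\cap(c-1,c)|>0\},\qquad\{c:|E(z)\cap(c,c+1)\cap(0,T)|>0\}.
\]
The second set contains a non-empty open subinterval of $(0,T)$. Each further application of $L^*L$ extends this interval by one unit in both directions, within $(-1,T)$. After finitely many steps it equals $(-1,T)$, and the next iterate is positive on $X$.
\end{proof}

\section{The optimal solution}\label{s:opt}
\subsection{Existence and uniqueness}
When $\rho\gamma=2$, define
\[
K_c=\frac{\beta}{2\|L\|^{p}} .
\]
This number does not depend on $G_0$, and $K<K_c$ is equivalent to $\kappa\|L\|^p<1$.

\begin{theorem}\label{main}
Assume \eqref{H}. If $\rho\gamma=2$, assume also that $G_0\neq0$.
\begin{enumerate}
\item Let $I=\infty$. An optimal solution exists if and only if both of the following hold:
\begin{itemize}
\item[(A)] $\rho\gamma<2$, or $\rho\gamma=2$ and $K<K_c$;
\item[(B)] $\gamma\le1$, or $(1-a)G_0(a)^{\gamma-1}\in L^\infty(0,1)$.
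\end{itemize}
It is then unique. Under \textup{(A)} alone, $J$ has exactly one maximiser among non-negative square-integrable controls. If $\rho\gamma>2$, or if $\rho\gamma=2$ and $K>K_c$, then $J$ is unbounded above.
\item Let $I<\infty$. An optimal solution exists, and it is unique if $\rho\gamma\le2$.
\item Let $I<\infty$ and $\rho\gamma>2$, and fix all data except $K$. The set of $K>0$ with more than one optimal solution is at most countable. If $T>1$, there is $\varepsilon>0$, independent of $G_0$, such that this set is non-empty whenever $\|G_0\|_{L^\gamma}<\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{ss:proof}. We work on the set
\[
V=\{v\in L^p(X):0\le v\le M\},
\]
which corresponds to square-integrable $(u_0,u)$. Suppose that $M<\infty$ or $\gamma\le p$. By Proposition \ref{p:state}, $\Phi$ is finite and $L^p$-continuous on $V$. Bounded functions are dense in $V$, so \emph{optimal solutions correspond exactly to bounded maximisers of $\Phi$ on $V$}.

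If in addition $\gamma\ge1$, then $\Phi$ is supermodular:
\begin{align}\label{super}
\Phi(v\vee w)+\Phi(v\wedge w)\ge\Phi(v)+\Phi(w).
\end{align}
Indeed, the costs on the two sides are equal. The states $G_v$ and $G_w$ lie between $G_{v\wedge w}$ and $G_{v\vee w}$, and the two pairs have the same sum. So \eqref{super} follows from the convexity of $x^\gamma$.

\begin{lemma}\label{l:exist}
If $M<\infty$ or \textup{(A)} holds, then $\Phi$ attains its maximum on $V$.
\end{lemma}
\begin{proof}
The number $S=\sup_V\Phi$ is finite and the superlevel sets of $\Phi$ are bounded in $L^p$. This is clear for $M<\infty$. For $\gamma<p$ it follows from $\Phi(v)\le C(1+\|v\|_p^\gamma)-\|v\|_p^p/p$. For $\gamma=p$ it follows from $p\Phi(v)\le\kappa(\|g\|_p+\|L\|\|v\|_p)^p-\|v\|_p^p$.

If $\gamma\le1$, then $\Phi$ is concave and continuous, hence weakly upper semicontinuous. A maximiser exists because $L^p$ is reflexive.

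If $\gamma>1$, choose $w_n\in V$ with $\Phi(w_n)\ge S-2^{-n}$. By \eqref{super}, $\Phi(v\vee w)\ge\Phi(v)+\Phi(w)-S$. Hence
\[
\Phi(w_n\vee\dots\vee w_m)\ge S-2^{1-n}\qquad(m\ge n).
\]
These functions increase with $m$ and are bounded in $L^p$. They converge in $L^p$ to some $W_n\in V$ with $\Phi(W_n)\ge S-2^{1-n}$. The sequence $W_n$ decreases, so it converges in $L^p$, and its limit is a maximiser.
\end{proof}

\subsection{Necessary and sufficient optimality conditions}
Define
\[
\T v=\min\big\{M,\big(\kappa L^*(G_v^{\gamma-1})\big)^q\big\},
\]
where $0^{\gamma-1}$ means $\lim_{x\downarrow0}x^{\gamma-1}$. In view of \eqref{adjL}, the equation $v=\T v$ expresses the optimality system of \cite[Section 5.2]{BG}.

\begin{prop}\label{p:opt}
Let $\gamma<p$, or let $\gamma=p$ and $G_0\ne0$. A function $v\in V$ maximises $\Phi$ on $V$ if and only if $v>0$ and $v=\T v$. There is at most one such function.
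\end{prop}
\begin{proof}
Write $G=G_v$ and $\psi=\kappa L^*(G^{\gamma-1})$. The equation $v=\T v$ means that
\begin{align}\label{kkt}
\psi\ge v^{p-1},\quad\text{with equality on }\{v<M\}.
\end{align}

\emph{Necessity.} Let $v$ be a maximiser. Take $\phi\ge0$ with $v+\phi\in V$. Fatou's lemma, applied to the difference quotients of the revenue in the direction $\phi$, gives $\int\psi\phi\,d\mu\le\int v^{p-1}\phi\,d\mu$. Next take $0\le\phi\le v$. Then $L\phi\le G$, so for steps at most $1/2$ the quotients in the direction $-\phi$ are dominated by $CG^\gamma$. This gives $\int\psi\phi\,d\mu\ge\int v^{p-1}\phi\,d\mu$. Together the two inequalities yield \eqref{kkt}.

We have $v\neq0$. Indeed, $\T0\ne0$ if $G_0\ne0$, while for $G_0=0$ and $\gamma<p$ a small constant control has $\Phi>0=\Phi(0)$. By \eqref{kkt}, $\{L^*Lv>0\}\subset\{v>0\}$. Iterating this inclusion and using Lemma \ref{l:spread}, we get $v>0$.

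\emph{Sufficiency.} For $x\ge0$ and $y>0$, and for $x=y=0$, let
\[
H(x,y)=\sup_{s\in\mathbb Q,\ s\ge0}\big(ps^{p-1}x-(p-1)s^py\big).
\]
Thus $H(x,y)=x^py^{1-p}$ for $y>0$. The function $H$ is subadditive. By strict convexity of $x^p$, it is strictly subadditive on two pairs with positive second entries and different ratios $x/y$. Since $L$ is positive,
\begin{align}\label{picone}
H(Lw,Lv)\le L\big(H(w,v)\big)
\end{align}
for non-negative $v,w\in L^p$ with $w=0$ on $\{v=0\}$.

Now let $v>0$ satisfy \eqref{kkt}, and let $w\in V$. Then $G>0$ and
\begin{align}\label{picone2}
G\,(G_w/G)^p=H(G_w,G)\le g+L\big(H(w,v)\big).
\end{align}
For $s\ge0$ we have $(s^\gamma-1)/\gamma\le(s^p-1)/p$, strictly if $\gamma<p$ and $s\ne1$. Taking $s=G_w/G$ gives
\[
\frac1\gamma(G_w^\gamma-G^\gamma)\le\frac1pG^{\gamma-1}\big(L(H(w,v))-Lv\big).
\]
The terms on the right are integrable, since $\int\psi v\,d\mu\le\kappa\int G^\gamma d\mu$ and $\psi H(w,v)\le w^p+\psi v$. Integrating, and using \eqref{kkt} and $w\le M$, we obtain
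\[
\Phi(w)-\Phi(v)\le\frac1p\int_X(w^p-v^p)(\psi v^{1-p}-1)\,d\mu\le0 .
\]

\emph{Uniqueness.} Let $v$ and $w$ be maximisers, so that all the inequalities just used are equalities. If $\gamma<p$, then $G_w=G_v$, and hence $w=\T w=\T v=v$.

Let $\gamma=p$ and suppose that $v\ne w$. By \eqref{super}, $v\wedge w$ and $v\vee w$ are maximisers too. So we may assume that $0<v\le w$ and that $A=\{w>v\}$ has positive measure. Put $b=g+L(v\one_{A^c})$. By \eqref{picone}, the right side of \eqref{picone2} is at least
\[
H(b,b)+H\big(L(w\one_A),L(v\one_A)\big).
\]
This strictly exceeds $H(G_w,G)$ wherever $b>0$ and $L\one_A>0$. Equality in \eqref{picone2} therefore forces
\[
g\,L\one_A=0\qquad\text{and}\qquad L\one_{A^c}\,L\one_A=0 .
\]
The second identity gives $\{L^*L\one_A>0\}\subset A$, so $A=X$ by Lemma \ref{l:spread}. The first then gives $g=0$, which contradicts $G_0\ne0$.
\end{proof}

\subsection{Advertising without a cap}
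We first decide when the maximiser is admissible.

\begin{prop}\label{p:bounded}
Let $M=\infty$, let \textup{(A)} hold, and let $G_0\neq0$ if $\gamma=p$. The maximiser $v$ is bounded if and only if \textup{(B)} holds.
\end{prop}
\begin{proof}
Put $G=G_v$, $f=G^{\gamma-1}$ and $Z=[f]$. Then $v=(\kappa L^*f)^q>0$. By \eqref{Lstar}, $v$ is bounded if $Z$ is.

\emph{Step 1: $\gamma\le1$.} Parametrise a cohort by $s=a-a_c\in(0,\ell)$ and let $\eta(s)=\int_s^\ell f$. On almost every cohort, $G$ is continuous, and positive for $s\in(0,\ell]$. So $\eta$ is finite, positive and decreasing on $(0,\ell)$. By \eqref{Lstar} we have $v\ge k\eta^q$, and then \eqref{Lest} gives $G(s)\ge ks\,\eta(s)^q$. Hence
\[
-\eta'(s)\le Cs^{\gamma-1}\eta(s)^{-q(1-\gamma)} .
\]
Integration yields $Z(c)^{1+q(1-\gamma)}\le C\ell(c)^\gamma\le C$.

\emph{Step 2: necessity for $\gamma>1$.} Let $a\in(0,1)$. On the cohort $-a$ we have $G\ge kG_0(a)$. By \eqref{Lstar}, $v^{p-1}\ge k\ell(-a)G_0(a)^{\gamma-1}$ on the first half of this cohort. Since $\ell(-a)=\min(1-a,T)$ is comparable with $1-a$, boundedness of $v$ implies (B).

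\emph{Step 3: an estimate on cohorts.} From now on let $\gamma>1$ and assume (B), that is, $\ell(c)G_0(-c)^{\gamma-1}\le C$. Since $G\in L^\gamma$, we have $Z\in L^{\gamma/(\gamma-1)}$. As $q\le1/(\gamma-1)$, both $Z$ and $Z^q$ are integrable.

Let $E\subset(-1,T)$ be measurable, and identify it with the union of its cohorts. Put
\[
z=\big(\kappa L^*(f\one_E)\big)^q,\qquad y=\big(\kappa L^*(f\one_{E^c})\big)^q,\qquad Y=Z^q\one_{E^c}.
\]
The constants below may depend on $v$, but not on $E$. By \eqref{Lstar},
\[
y_0(t)\le C(1+Y(t)),\qquad y(t,a)\le C\big(1+Y(t)+Y(t-a)\big).
\]
Insert these bounds in \eqref{Lest} and use $\int Y\le\int Z^q$. This gives
\begin{align}\label{cohort}
Ly\le C\big(1+Z(c)^q\one_{E^c}(c)\big).
\end{align}

\emph{Step 4: $1<\gamma<p$.} Take $E=\emptyset$, so that $y=v$. Then
\[
Z(c)\le C\ell(c)\big(G_0(-c)+1+Z(c)^q\big)^{\gamma-1}\le C\big(1+Z(c)^{q(\gamma-1)}\big).
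\]
Since $Z$ is finite a.e. and $q(\gamma-1)<1$, $Z$ is bounded.

\emph{Step 5: $\gamma=p$.} The norm of $L^*$ on $L^{pq}$ equals $\|L\|$, because $pq$ is the exponent conjugate to $p$. Hence
\[
\|Lz\|_p\le\vartheta\|G\one_E\|_p,\qquad\vartheta=(\kappa\|L\|^p)^q<1 .
\]
Choose $\varepsilon>0$ with $(1+\varepsilon)\vartheta<1$. We have $v=(z^{p-1}+y^{p-1})^q\le(1+\varepsilon)z+Cy$. So, by \eqref{cohort}, $G\le g+(1+\varepsilon)Lz+C$ on $E$. Taking norms and absorbing the middle term gives
\[
\|G\one_E\|_p\le C\|(1+g)\one_E\|_p .
\]
As $E$ is arbitrary, $[G^p](c)\le C\ell(c)(1+G_0(-c))^p$ for a.e. $c$. H\"older's inequality now gives $Z(c)\le C\ell(c)(1+G_0(-c))^{p-1}\le C$.
\end{proof}

The next result settles the borderline $K=K_c$. Its proof does not require the norm of $L$ to be attained.

\begin{prop}\label{p:border}
Let $M=\infty$, $\gamma=p$ and $G_0\ne0$. If $\Phi$ has a bounded maximiser $v$ on $V$, then $\kappa\|L\|^p<1$.
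\end{prop}
\begin{proof}
Put $y_1=v$ and $y_{n+1}=\big(\kappa L^*((Ly_n)^{p-1})\big)^q$. Since $v=\T v>0$ and $g\ne0$, we have $y_2\le y_1$ and $y_2\ne y_1$. So the $y_n$ are positive, bounded and non-increasing in $n$. Let $d_n=y_n-y_{n+1}$ and $f_n=(Ly_n)^{p-1}-(Ly_{n+1})^{p-1}$. By \eqref{Lstar},
\begin{align}\label{gap}
y_{n+1}^{p-1}-y_{n+2}^{p-1}=\kappa L^*f_n\ge k[f_n](t)\quad\text{on }X .
\end{align}
The equality shows that $\{d_{n+1}>0\}=\{L^*Ld_n>0\}$. By Lemma \ref{l:spread} we can fix $n$ with $d_n>0$, and then $f_n>0$.

We make this positivity uniform away from $t=T$. The map $x\mapsto x^{p-1}$ and its inverse are H\"older continuous on bounded intervals. Hence, for some $m\ge1$,
\[
d_{n+1}\ge\omega(t):=k[f_n](t)^m>0,\qquad f_{n+1}\ge k(Ld_{n+1})^m .
\]
Let $0<\tau<\min(1,T)$. For $0<c<T-\tau$ and $\tau/2<a<\tau$, \eqref{Lest} gives
\[
Ld_{n+1}(c+a,a)\ge k\int_c^{c+\tau/2}\omega(t)\,dt .
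\]
The right side is continuous and positive for $c\in[0,T-\tau]$. So $[f_{n+1}]$ is bounded away from zero on $(0,T-\tau)$. Let $y=y_{n+2}$ and $\chi=\one_{\{t<T-\tau\}}$. By \eqref{gap} with $n+1$ in place of $n$, there is $\varepsilon>0$ with
\[
\kappa L^*((Ly)^{p-1})\le(1-\varepsilon\chi)y^{p-1}.
\]
By \eqref{picone}, $(Lz)^p\le(Ly)^{p-1}L(H(z,y))$ for $0\le z\in L^p$. Therefore
\[
\kappa\|Lz\|_p^p\le\|z\|_p^p-\varepsilon\|\chi z\|_p^p .
\]

Suppose that $\kappa\|L\|^p\ge1$, and take $z_j\ge0$ with $\|z_j\|_p=1$ and $\|Lz_j\|_p\to\|L\|$. Then $\|\chi z_j\|_p\to0$. The function $L^\circ((1-\chi)z_j)$ vanishes for $t<T-\tau$, and each cohort spends time at most $\tau$ in the remaining strip. So \eqref{Lest} and H\"older's inequality give
\[
\|L\|=\lim_j\|L((1-\chi)z_j)\|_p\le C\big(\tau^{1/p}+\tau^{1-1/p}\big),
\]
with $C$ independent of $\tau$. Letting $\tau\to0$ gives $L=0$, a contradiction.
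\end{proof}

\subsection{Advertising with a cap above the threshold}
For $\gamma>p$, a control with small integral can still be efficient if it is concentrated on few cohorts. The following lemma shows that some larger campaign is strictly more efficient.

\begin{lemma}\label{l:gap}
Let $\gamma>p$, $M<\infty$ and $T>1$. There are $\eta>0$, $0<\lambda_1<\lambda_2$ and $w\in V$ such that
\[
\|Lw\|_\gamma^\gamma>\lambda_2\|w\|_p^p,\qquad\text{and}\qquad \|Lv\|_\gamma^\gamma\le\lambda_1\|v\|_p^p\quad\text{for all }v\in V\text{ with }\|v\|_1\le\eta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a single cohort.} For $x\in[0,M]$ and measurable $z\colon(0,1)\to[0,M]$, put
\[
y_{x,z}(a)=D(a)\Big(2x+\int_0^a\frac{z(s)}{D(s)}\,ds\Big),\quad
\mathcal P(x,z)=\int_0^1e^{-ra}y_{x,z}^\gamma\,da,\quad
\mathcal C(x,z)=2x^p+\int_0^1e^{-ra}z^p\,da .
\]
Let $\lambda$ be the supremum of $\mathcal P/\mathcal C$ over $(x,z)\ne0$. Since $\mathcal P\le C\mathcal C^{\gamma/p}$, we have $0<\lambda<\infty$, and both $\mathcal C$ and $\mathcal P$ stay away from zero along a maximising sequence. Under weak convergence in $\mathbb R\times L^p$, $\mathcal P$ is continuous and $\mathcal C$ is lower semicontinuous. So $\lambda$ is attained at some $(x,z)\ne0$.

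\emph{Step 2: a control that beats $\lambda$.} Let $\tau=T-1$ and
\[
w_0(t)=x\one_{(0,\tau)}(t),\qquad w(t,a)=\max\{x\one_{(0,\tau)}(t),\ z(a)\one_{(0,\tau)}(t-a)\}.
\]
Then $\|w\|_p^p\le\mathcal C(x,z)\int_0^\tau e^{-rc}dc$. Each cohort $c\in(0,\tau)$ has length one, and $Lw\ge y_{x,z}$ on it. So these cohorts contribute at least $\lambda\|w\|_p^p$ to $\|Lw\|_\gamma^\gamma$.

The other cohorts contribute a positive amount. If $x>0$, then $Lw>0$ on the cohorts $c<0$. If $z\ne0$, then
\[
\int_\tau^T\bar w\,dt\ge\int_0^1z(a)\min(a,\tau)\,da>0,
\]
so $Lw\neq0$ on the cohorts $c>\tau$. We can therefore choose $\lambda<\lambda_1<\lambda_2<\|Lw\|_\gamma^\gamma/\|w\|_p^p$.

\emph{Step 3: small controls.} Let $v\in V$ with $\|v\|_1\le\eta\le1$. Let $F=\{t:\bar v(t)>\sqrt\eta\}$, so that $|F|\le C\sqrt\eta$. For each cohort put
\[
x_c=\tfrac12\big(v_0(c)+\bar v(c)\one_F(c)\big),\qquad z_c(a)=v(c+a,a)\one_{F^c}(c+a)\quad(a_c<a<b_c),
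\]
with $z_c=0$ at other ages. Define $Y(t,a)=y_{x_c,z_c}(a)$. Jensen's inequality gives $2x_c^p\le v_0(c)^p+\one_F(c)\overline{v^p}(c)$. Hence
\[
\|Y\|_\gamma^\gamma\le\lambda\int_{-1}^Te^{-rc}\,\mathcal C(x_c,z_c)\,dc\le\lambda\|v\|_p^p .
\]
By \eqref{char} and the bound on $B$,
\[
0\le Lv-Y\le\sqrt\eta+M|F|+C\eta\le C\sqrt\eta .
\]
So $\|Lv-Y\|_\gamma^\gamma\le(C\sqrt\eta)^{\gamma-p}\|L\|^p\|v\|_p^p$. For small $\eta$ the triangle inequality gives $\|Lv\|_\gamma^\gamma\le\lambda_1\|v\|_p^p$.
\end{proof}

\subsection{Proof of the main theorem}\label{ss:proof}
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part 1.} Under (A), Lemma \ref{l:exist} and Proposition \ref{p:opt} give exactly one maximiser on $V$. By Proposition \ref{p:bounded}, it is admissible exactly when (B) holds.

If $\gamma>p$, then $\Phi\to\infty$ along large constant controls. If $\gamma=p$ and $K>K_c$, there is a bounded $z\ge0$ with $\kappa\|Lz\|_p^p>\|z\|_p^p$, and $\Phi(sz)\to\infty$ as $s\to\infty$. If $\gamma=p$ and $K=K_c$, Proposition \ref{p:border} excludes an optimal solution.

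\emph{Part 2.} This follows from Lemma \ref{l:exist} and Proposition \ref{p:opt}.

\emph{Part 3.} Write $\Phi_\kappa$ for $\Phi$, and recall that $\kappa$ is proportional to $K$. Let $v$ and $v'$ be maximisers for $\kappa$ and $\kappa'$, where $\kappa<\kappa'$. By \eqref{super}, $\Phi_{\kappa'}(v\wedge v')\ge\Phi_{\kappa'}(v)$. Also $\Phi_\kappa(v)\ge\Phi_\kappa(v\wedge v')$. Adding the two inequalities gives $\|G_{v\wedge v'}\|_\gamma\ge\|G_v\|_\gamma$. Hence $L(v-v\wedge v')=0$, and so $v\le v'$.

Choose a maximiser $v_\kappa$ for each $\kappa>0$. By monotonicity the one-sided limits $v_{\kappa-}$ and $v_{\kappa+}$ exist in $L^p$. They maximise $\Phi_\kappa$ by continuity, and every maximiser of $\Phi_\kappa$ lies between them. So uniqueness fails exactly at the jumps of the non-decreasing function $m(\kappa)=\|v_\kappa\|_1$. There are at most countably many of these.

Now let $T>1$. Take $\eta,\lambda_1,\lambda_2,w$ from Lemma \ref{l:gap} and put $\kappa_1=\gamma/(p\lambda_2)$. Let $\Phi^0_\kappa$ be the functional for $G_0=0$. For $\kappa\le\kappa_1$ and $\|v\|_1\le\eta$,
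\[
\Phi^0_\kappa(v)\le-\frac1p\Big(1-\frac{\lambda_1}{\lambda_2}\Big)\|v\|_p^p\le0,\qquad\text{whereas}\qquad\Phi^0_{\kappa_1}(w)>0 .
\]
So there is $\sigma>0$ such that $\Phi^0_{\kappa_1}(w)\ge\sigma$, and $\Phi_\kappa^0(v)\le-\sigma$ whenever $\kappa\le\kappa_1$ and $\|v\|_1=\eta$.

We have $\|g\|_\gamma\le C\|G_0\|_{L^\gamma}$, and $L(V)$ is bounded in $L^\gamma$. Hence, if $\|G_0\|_{L^\gamma}$ is small enough, then $0\le\Phi_\kappa-\Phi_\kappa^0<\sigma$ on $V$ for all $\kappa\le\kappa_1$. Comparison with the zero control shows that $m(\kappa)\ne\eta$ for $\kappa\le\kappa_1$. Comparison with $w$ shows that $m(\kappa_1)>\eta$. Finally, $\Phi_\kappa(v_\kappa)\ge0$ gives $\|v_\kappa\|_p^p\le C\kappa$, so $m(0+)=0$. Thus $m$ has a jump in $(0,\kappa_1]$.
\end{proof}

\begin{remark}
For $I=\infty$ the admissible set is not closed in $L^2$. So the Hilbert space argument of \cite{BG} yields a maximiser that is only known to be square-integrable. Step 1 of Proposition \ref{p:bounded} supplies its boundedness. For $\gamma>1$ boundedness can fail: with $\rho=1$, $\gamma=3/2$ and $G_0(a)=a^{-1/3}$, no admissible control is optimal.
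\end{remark}

\begin{remark}
We do not decide whether an exceptional $K$ exists in Part 3 when $T\le1$, and we do not treat $\rho\ge2$. For $\rho>2$ and $I=\infty$ the profit is unbounded for every $\gamma$. Indeed, the controls $u=\sqrt n\,\one_{\{t<1/n\}}$ have bounded cost, and they create goodwill at least $kn^{\rho/2-1}$ on a fixed set of positive measure.
\end{remark}

\section{Numerical solution}\label{s:num}
In this section $I\in(0,\infty]$ and
\begin{align}\label{Hnum}
0<\rho\le1,\qquad\rho\gamma<2,\qquad R,\delta,G_0\in C[0,1],\qquad \min G_0>0,\qquad R\not\equiv0 .
\end{align}
Then $\theta:=q|\gamma-1|<1$, and Theorem \ref{main} gives a unique optimal solution.

We recall the scheme of \cite[Section 6]{BG} in our variables. Let $h=1/N$, $a_i=ih$, $R_i=R(a_i)$ and $\delta_i=\delta(a_i)$. Let $\omega_1=\omega_N=h/2$, and $\omega_i=h$ for $1<i<N$. A \emph{grid control} is a bounded non-negative vector function $v=(v_0(t),\dots,v_N(t))$. It determines discrete states $\Gamma_i$ and adjoint variables $\zeta_i$ by
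\begin{align}
\Gamma_i'&=-\frac{\Gamma_i-\Gamma_{i-1}}h-\delta_i\Gamma_i+v_i,\quad\Gamma_i(0)=G_0(a_i)\quad(1\le i\le N),\quad
\Gamma_0=v_0+\sum_{i=1}^N\omega_i(R_i\Gamma_i+v_i),\label{mol1}\\
-\zeta_i'&=\frac{\zeta_{i+1}-\zeta_i}h-\delta_i\zeta_i+R_i\zeta_0+e^{-rt}\Gamma_i^{\gamma-1},\quad\zeta_i(T)=0\quad(0\le i<N),\quad\zeta_N=0.\label{mol2}
\end{align}
At $i=0$ we have corrected the index ranges printed in \cite{BG}: $\zeta_0$ needs an equation, and $\Gamma_0$ takes no initial condition. Put
\[
(\T_Nv)_0=\min\{M,(\kappa e^{rt}\zeta_0)^q\},\qquad(\T_Nv)_i=\min\{M,(\kappa e^{rt}(\zeta_0+\zeta_i))^q\}\quad(1\le i\le N).
\]
The scheme is the boundary value problem formed by \eqref{mol1}, \eqref{mol2} and $v=\T_Nv$. Its advertising rates are $v_i^{1/\rho}$. We identify a grid function with the function on $X$ given by its component $0$ on $(0,T)$ and by its component $i$ for $a_{i-1}<a\le a_i$.

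\begin{theorem}\label{t:mol}
Assume \eqref{H} and \eqref{Hnum}. For all large $N$ the scheme has exactly one solution, with control $v^{(N)}$. As $N\to\infty$, its advertising rates and its goodwill converge to the optimal ones in $L^s$ for every $1\le s<\infty$. Moreover, for every grid control $v$,
\[
\|\T_N^nv-v^{(N)}\|_\infty\le C\theta^{n-1}\qquad(n\ge2),
\]
where $C$ depends only on the data and on a bound for $v$, and not on $N$.
\end{theorem}

The proof uses the following lemma, in which $\varphi=(T-t)^q$.

\begin{lemma}\label{l:mol}
There is $N_0$ such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item If $0\le v\le m$, then $k\le\Gamma_i\le C$ and $k\varphi\le\T_Nv\le C\varphi$. The constants depend on $m$ but not on $N$.
\item If grid controls $w^{(N)}$ are uniformly bounded and converge to $w$ in $L^1(X)$, then their states converge to $G_w$ in $L^1(Q)$, and $\T_Nw^{(N)}\to\T w$ in $L^1(X)$.
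\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\nu>0$ with $\int_0^1Re^{\nu a}da>1$ and $\int_0^1Re^{-\nu a}da<1/2$. Choose $N_0$ so that for $N\ge N_0$ both inequalities hold for the quadratures $\sum_{i=1}^N\omega_i$ and $h\sum_{i=0}^{N-1}$.

\emph{Part 1.} Eliminate $\Gamma_0$ in \eqref{mol1} and reverse time in \eqref{mol2}. Both systems are then linear with non-negative off-diagonal coefficients, so the comparison principle applies. For small $\varepsilon$ and large $A$, a subsolution and a supersolution of \eqref{mol1} are
\[
\varepsilon e^{\nu a_i-(\nu+\|\delta\|_\infty)t}\qquad\text{and}\qquad Ae^{(1+e^\nu)t-\nu a_i}.
\]
Here we use $(1-e^{-\nu h})/h\le\nu$ and $(e^{\nu h}-1)/h\le e^\nu$. So $k\le\Gamma_i\le C$ for $0\le i\le N$, and the source term in \eqref{mol2} lies between two positive constants. With new $\varepsilon$ and $A$, a subsolution and a supersolution of \eqref{mol2} are
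\[
\varepsilon(T-t)(1-a_i)\qquad\text{and}\qquad A(T-t)e^{\|R\|_\infty(T-t)}.
\]
Thus $\zeta_0\ge k(T-t)$ and $0\le\zeta_i\le C(T-t)$, which gives the bounds on $\T_Nv$.

\emph{Part 2.} We first prove stability. Let $d_i$ be the difference between the solution of \eqref{mol1} and a grid function that satisfies it up to residuals $\sigma_i$, where $\sigma_0$ is the boundary residual. For $E=h\sum_{i\ge1}|d_i|$, summation gives
\[
E'\le|d_0|+h\sum_{i\ge1}|\sigma_i|,\qquad|d_0|\le\|R\|_\infty E+|\sigma_0| .
\]
For the analogous difference in \eqref{mol2}, with $d_N=0$, take $E=h\sum_{i<N}e^{-\nu a_i}|d_i|$. Summation by parts gives
\[
-E'+\tfrac12|d_0|\le e^\nu E+h\sum_{i<N}|\sigma_i| .
\]
In both cases Gronwall's inequality bounds $\sup E+\int_0^T|d_0|\,dt$, uniformly in $N$, in terms of the initial or terminal error and the $L^1$ norms of the residuals.

Now let $G=G_w$ and $\varepsilon>0$. Approximate the three functions $w-\delta G$, $G(\cdot,0)$ and $G_0$ within $\varepsilon$ in $L^1$ by smooth functions with compact support. Integrating these data along the characteristics gives a function $y\in C^\infty(\overline Q)$ with $\|y-G\|_1\le C\varepsilon$. By Taylor's formula, the residuals and the initial error of $y(t,a_i)$ in \eqref{mol1} converge in $L^1$ to
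\[
(\partial_t+\partial_a+\delta)y-w,\qquad y(\cdot,0)-w_0-\bar w-\overline{Ry},\qquad y(0,\cdot)-G_0 .
\]
All three have norm at most $C\varepsilon$. By stability, and since $\varepsilon$ is arbitrary, the discrete states converge to $G$ in $L^1(Q)$.

By Part 1, the source terms of \eqref{mol2} then converge in $L^1$ to $e^{-rt}G^{\gamma-1}$. A shift by one cell does not affect such limits. Let $\zeta$ solve \eqref{adj} with $f=G^{\gamma-1}$. Approximate $(\partial_t+\partial_a)\zeta$ within $\varepsilon$ in $L^1$ by a function in $C_c^\infty(Q)$, and integrate backwards from zero data on $t=T$ and $a=1$. The resulting smooth function and its trace at $a=0$ are within $C\varepsilon$ of $\zeta$ and $\zeta(\cdot,0)$ in $L^1$. So its limiting residual in \eqref{mol2} has norm at most $C\varepsilon$. By stability, the discrete adjoint converges to $\zeta$ in $L^1(Q)$, and $\zeta_0\to\zeta(\cdot,0)$ in $L^1(0,T)$. The claim follows from \eqref{adjL} and the bounds of Part 1.
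\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mol}]
Let $P_N$ be the set of grid controls that lie between two positive multiples of $\varphi$. With the metric
\[
d(v,w)=\|\log(v/w)\|_\infty
\]
it is isometric to an $L^\infty$ space, hence complete. By Lemma \ref{l:mol}, $\T_N$ maps every grid control into $P_N$.

Let $\alpha=d(v,w)$. The state is a non-negative term plus a positive linear function of the control. So the ratio of the two states lies in $[e^{-\alpha},e^\alpha]$. The source terms in \eqref{mol2}, and hence the adjoint variables, then differ at most by the factor $e^{|\gamma-1|\alpha}$. Taking the power $q$ and the minimum with $M$ gives
\[
d(\T_Nv,\T_Nw)\le\theta\,d(v,w).
\]
So $\T_N$ has exactly one fixed point $v^{(N)}$. By Lemma \ref{l:mol},
\[
d(v^{(N)},\varphi)\le\frac{d(\T_N\varphi,\varphi)}{1-\theta}\le C\qquad\text{and}\qquad d(\T_Nv,\varphi)\le C,
\]
uniformly in $N$. This yields the stated estimate for the iterates.

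Applying Lemma \ref{l:mol} to cell averages shows that $\T$ also maps bounded non-negative functions to functions comparable with $\varphi$. By the same argument it is a contraction on the latter set. Its fixed point $v^*$ is positive and bounded, so it is the optimal control by Proposition \ref{p:opt}. Moreover, $\|\T^n\varphi-v^*\|_\infty\le C\theta^{n-1}$.

For fixed $n$, induction with Lemma \ref{l:mol} gives $\T_N^n\varphi\to\T^n\varphi$ in $L^1(X)$. Hence
\[
\limsup_{N\to\infty}\|v^{(N)}-v^*\|_1\le C\theta^{n-1}\qquad\text{for every }n\ge2 .
\]
So $v^{(N)}\to v^*$ in $L^1$, and the states converge by Lemma \ref{l:mol}. All these functions are uniformly bounded. The states and the rates $(v^{(N)})^{1/\rho}$ therefore converge in every $L^s$ with $s<\infty$.
\end{proof}

\end{document}
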